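# The accuracy–manipulation frontier for price aggregation, with an optimal nested weighted median

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurate a reference price can be when a manipulator, having seen the market, may add any number of trades of total volume at most $B$. Under heavy-tailed volumes, we first prove that an aggregator which is independent of the volume unit, and whose deviation probabilities decay faster than polynomially, can be moved to any price with arbitrarily little volume. We then compute the minimax error over all aggregators, for arbitrary volumes, with its sharp constant in the regime of high confidence and small error. When $B$ is known, a median with capped volumes attains it. When $B$ is unknown, we prove a larger lower bound for every rule that is accurate in unmanipulated markets. One explicit rule, the Nested Weighted Median (NWM), matches this bound for all budgets, up to an iterated-logarithm term that is unavoidable in general.

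KEYWORDS: robust aggregation; weighted median; market manipulation; heavy tails; minimax bounds; adaptive estimation

MSC2020: 62C20; 62G15; 62G35; 62P05

## 1 Introduction

**Context.** Derivatives and funds on digital assets settle on prices aggregated from recent trades. Such a price must be statistically accurate and expensive to manipulate [Paine and Knottenbelt, 2016]. Accuracy favors equal weights, since volumes are heavy-tailed. Resistance favors volume weights, since fees are proportional to volume and orders can be split. We determine how far the two requirements can be reconciled.

**State of the art for the methodologies.** The industry standards are the Volume-Weighted Average Price and the Volume-Weighted Median (VWM). [Allouche et al., 2024] estimate a tail index $\gamma\approx0.6$ for cryptocurrency volumes, and explain why both rules then fluctuate strongly. They propose the Robust Weighted Median (RWM), with weights $\log(1+V/q_V)$, where $q_V$ is the median volume. They prove exponential deviation bounds for these weights. They also argue, without a formal model of attack, that RWM resists manipulation and needs no parameter. That work is our starting point.

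Manipulation has been studied formally within restricted families of rules. [Duffie and Dworczak, 2021] optimize over linear fixings in an equilibrium model, and weights that level off at large sizes already appear there. [Müller et al., 2026] show that liquidity weights maximize the cost of attack among weighted medians of noiseless pool prices. In federated learning, [Portnoy et al., 2020] cap weights against a bounded proportion of dishonest clients.

**State of the art for statistical analysis.** Classical robustness bounds the *proportion* of corrupted observations. The median then has minimax bias at every contamination level [Huber, 1964]. More generally, ignorance of that level costs only a constant factor [Jain et al., 2022]. The closest result to our known-budget theorem is due to [Chaudhuri et al., 2025], who obtain univariate minimax rates, up to constants, when each observation has a known probability of corruption. Capped weights are also rate-optimal under heterogeneous privacy constraints [Chaudhuri and Courtade, 2023]. These results do not cover an adversary who creates unboundedly many observations and chooses their weights.

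We borrow several ideas. The bias–variance duality is in the spirit of [Donoho, 1994]. Adaptation through confidence intervals goes back to [Lepski, 1990] and [Goldenshluger and Nemirovski, 1997]. That accuracy at one law forces errors at others is the principle of [Brown and Low, 1996]. Our iterated-logarithm bound is analogous to that of [Farrell, 1964] for sequential tests.

**Contributions.** We obtain three results.

First, exponential concentration, resistance to manipulation and independence of the volume unit are incompatible. We identify the exact polynomial rate beyond which manipulation becomes free (Theorem 2.1). RWM itself can be moved for free when its median volume is computed from the data.

Second, we give an explicit formula for the best error of any aggregator, for any volumes and any budget (Theorem 2.3). We also bound from below the cost of not knowing the budget (Theorem 2.4).

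Last, we construct the estimator NWM, which attains the latter bound (Theorem 2.5 and Corollary 2.6). For volumes with only a finite mean, it combines the resistance of VWM with the $n^{-1/2}$ rate of the ordinary median.

**Organization of the paper.** Section 2 states the results. Section 3 works out two heavy-tailed examples. The proofs are in the Appendix.

## 2 Main theoretical results

### 2.1 Probabilistic setting

A *trade* is a pair $(p,v)\in\mathbb R\times(0,\infty)$ of a log-price and a volume. A *tape* is a finite list of trades. An *aggregator* $A$ is a real Borel function of the tape that ignores the order of the trades. It is *unit-free* if it is unchanged when all volumes are multiplied by a constant.

A *$B$-attack* is a tape $D$, possibly empty, of total volume at most $B$. If $T$ is the honest tape, the published price is $A(T\oplus D)$, where $\oplus$ denotes concatenation. The length, prices and volumes of $D$ may depend on $A$ and $T$.

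We use two models for the $n$ honest trades.

**($\mathbf H_\gamma$):** The trades $(\theta+\xi_i,V_i)$ are i.i.d. and $\mathbb E[V]<\infty$. The pair $(\xi,V)$ has a fixed density $h$. For each compact $K\subset\mathbb R$ there are $c,v_0>0$ such that $h(x,v)\ge c\,v^{-1-1/\gamma}$ for $x\in K$ and $v\ge v_0$. Here $\gamma\in(0,1)$.

**($\mathbf H_v$):** The volumes form an arbitrary fixed *profile* $v=(v_1,\dots,v_n)$. The prices $P_i$ are i.i.d. with an unknown continuous c.d.f. $F$.

The first model includes Pareto volumes with independent Gaussian or Student noise, and serves only for Theorem 2.1. All other results are under ($\mathbf H_v$), and apply to random volumes by conditioning. Dependence between prices and volumes is covered in Remark 2.7.

**Error of an aggregator.** The *rank error* of a price $a$ is $e_F(a):=|2F(a)-1|$. If $F$ has a density at least $f$ between $a$ and its median $\theta$, then $|a-\theta|\le e_F(a)/(2f)$. For $0\le B<\sum_iv_i$ and $\delta\in(0,1)$, let $R_0(A;v,B,\delta)$ be the infimum of the $r$ such that, for every continuous $F$,

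$$\mathbb P\big(e_F(A(T\oplus D))\le r\ \text{ for all $B$-attacks }D\big)\ge1-\delta .$$

This event is co-analytic, hence measurable for the completed law.

Someone who observes the volumes $v$ does not know which of them are honest. We therefore state lower bounds for the local risk

$$R(A;v,B,\delta):=\max_{v'}R_0(A;v',B,\delta),$$

where $v'$ ranges over the profiles obtained from $v$ by removing a total volume at most $B$.

**The frontier.** For a cap $\tau>0$ and $p\in(0,1]$, set

$$S(\tau):=\sum_{i=1}^n(v_i\wedge\tau),\qquad Q(\tau):=\Big(\sum_{i=1}^n(v_i\wedge\tau)^2\Big)^{1/2},\qquad z_p:=\sqrt{2\log(1/p)} .$$

Our results are expressed through

$$\rho_v(B,z):=\min_{\tau>0}\frac{B+z\,Q(\tau)}{S(\tau)} .\tag{2.1}$$

The minimum can be taken over $[\min v,\max v]$. The function $\rho_v$ is continuous, nondecreasing in each argument and positively homogeneous, and $\rho_v(0,z)=z/\sqrt n$. In particular,

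$$\rho_v(cB,z)\wedge\rho_v(B,cz)\ge c\,\rho_v(B,z),\qquad 0<c\le1.\tag{2.2}$$

The *capped median* $M_\tau$ of a tape is its smallest weighted median for the weights $v_i\wedge\tau$.

### 2.2 Statistical fluctuations and manipulation, error bounds

Call a tape $T$ *defenseless* for $A$ if, for all $\theta\in\mathbb R$ and all $r,B>0$, some $B$-attack $D$ achieves $|A(T\oplus D)-\theta|\le r$.

**Theorem 2.1** (Fast concentration implies free manipulation)**.** *Assume* ($\mathbf H_\gamma$)*. Let $A$ be unit-free and $k\ge1$. Suppose that for all $\theta$ and $r>0$, on honest tapes $T_n$ of $n$ trades,*

$$\mathbb P_\theta\big(|A(T_n)-\theta|>r\big)=o\big(n^{-k(1/\gamma-1)}\big).\tag{2.3}$$

*Then Lebesgue-almost every tape of $k$ trades is defenseless. In particular, if the decay is faster than every power of $n$, almost every tape of every length is defenseless.*

*The rate is exact. Let $\mathbb P(V>x)=x^{-1/\gamma}$ for $x\ge1$, and let $\xi$ be independent of $V$, with median $0$ and a positive continuous density. The median capped at the $k$-th largest volume is unit-free and satisfies (2.3) with $O$ in place of $o$. No tape of at least $k$ trades is defenseless for it.*

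**Remark 2.2** (The case of RWM)**.** Suppose that $q_V$ is the median volume of the observed tape, and let $\bar v$ be the mean honest volume. Add $N>n$ trades of volume $B/N$ at a price $p$. Then $q_V=B/N$, and the added trades have total weight $N\log2$. By concavity, the honest weight is at most $n\log(1+N\bar v/B)$. So the output is $p$ for large $N$.

For $n=100$, it suffices to add $3000$ trades carrying one millionth of the honest volume: the two weights are about $2079$ and at most $1722$. Fixing $q_V$ externally prevents this attack, but introduces a parameter with the dimension of a volume.

We now fix a confidence level and look for the best error.

**Theorem 2.3** (Minimax error for a known budget)**.** *Assume* ($\mathbf H_v$)*.*

*(i) Suppose that $\rho:=\rho_v(B,z_{\delta/2})<1$, and let $\tau$ attain this minimum. Then $R(M_\tau;v,B,\delta)\le\rho/(1-\rho)$.*

*(ii) Let $\varepsilon\in(0,1)$ and suppose that $z:=(1-\varepsilon)z_\delta-3>0$. Every aggregator satisfies*

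$$R(A;v,B,\delta)\ge\rho_v(B,z)\wedge\frac{\varepsilon^2}{9}.$$

The lower bound allows $A$ to depend on $v$, $B$ and $\delta$. In practice $B$ is unknown, and a rule should also be accurate when there is no attack. We use a weak form of this requirement.

Call $A$ *$\beta$-stable* if, for every continuous $F$ and every $r>0$,

$$\limsup_{n\to\infty}\ \sup_{v\in(0,\infty)^n:\ \max v\le n^2\min v}\ \mathbb P\big(e_F(A(T))>r\big)\le\beta .$$

Any rule for which $R_0(A;v,0,\beta)$ stays within a constant factor of the frontier $z_\beta/\sqrt n$ on all profiles is $\beta$-stable.

**Theorem 2.4** (Lower bound for an unknown budget)**.** *Assume* ($\mathbf H_v$)*. Let $\beta,\delta\in(0,1/4]$, $\varepsilon\in(0,1)$ and $m\ge1$, and suppose that*

$$z:=(1-\varepsilon)(z_\delta+z_{\beta/m})-4>0 .$$

*Consider budgets $B_1,\dots,B_m>0$ and numbers $\rho_1,\dots,\rho_m>0$ such that*

$$\rho_j\le\rho_v(B_j,z)\wedge\frac{\varepsilon^2}9\quad(j\le m),\qquad\rho_{j+1}\ge\frac6\varepsilon\,\rho_j\quad(j<m).$$

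*Then every $\beta$-stable aggregator satisfies $R(A;v,B_j,\delta)\ge(1-\varepsilon)\rho_j$ for at least one $j$.*

With $m=1$, stability replaces $z_\delta$ by $z_\delta+z_\beta$ at every profile and every positive budget. The reason is that a stable rule must follow a large number of tiny trades, unless the other trades contradict them at level $\beta$. With $m>1$, the level $\beta$ must moreover be shared among the budgets.

### 2.3 Final estimator

Fix a level $\beta\in(0,1)$ and a mesh $\eta\in(0,1]$, for instance $\eta=1/\log(e/\beta)$. For real $j\ge0$, set

$$\zeta_j:=\Big(2\log\frac{6\,(j+4)\log^2(j+4)}{\eta\beta}\Big)^{1/2}.$$

**Practical computation of NWM.** Let $(\tilde P_i,\tilde v_i)_i$ be the observed tape, and let $\tilde S,\tilde Q$ be the functions $S,Q$ of its volumes.

1. For $j=0,1,\dots$, let $\tau_j$ be the smallest cap with $\tilde S(\tau_j)=(1+\eta)^{-j}\tilde S(\infty)$. Stop at the first index $J$ with $\tau_J\le\min\tilde v$.
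2. With $K_j:=\frac12\big(\tilde S(\tau_j)+\zeta_j\tilde Q(\tau_j)\big)$, define
$$I_j:=\Big\{y:\ \sum_i(\tilde v_i\wedge\tau_j)\mathbb 1_{\{\tilde P_i>y\}}\le K_j,\ \ \sum_i(\tilde v_i\wedge\tau_j)\mathbb 1_{\{\tilde P_i<y\}}\le K_j\Big\}.$$
This is a closed interval, possibly $\mathbb R$, which contains $M_{\tau_j}$. Let $\Pi_j$ be the projection onto it.
3. With $\mathrm{med}$ the unweighted median of the prices, output
$$\mathtt{NWM}:=\Pi_0\circ\Pi_1\circ\dots\circ\Pi_J(\mathrm{med}).$$

The rule starts from the ordinary median, and moves it only when larger trades provide significant evidence against it. It is unit-free and does not use $B$. For $H\ge1$, write

$$\zeta(H):=\zeta_k\quad\text{with}\quad k=1+\frac{\log(1+H)}{\log(1+\eta)} .$$

**Theorem 2.5** (Error bounds for NWM)**.** *Assume* ($\mathbf H_v$) *and let $\delta\ge2\beta$.*

*(i) Without attack, with probability at least $1-\beta$, the rank error of $\mathtt{NWM}$ is at most that of the ordinary median. In particular, $\mathtt{NWM}$ is $\beta$-stable.*

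*(ii) For every $B$, every $\tau\ge\min v$ and every $H\ge S(\infty)/S(\tau)$,*

$$R_0(\mathtt{NWM};v,B,\delta)\le(1+\eta)\,\frac{(1+\eta)B+z_{\delta/4}\,Q(\tau)+\zeta(H)\sqrt{Q(\tau)^2+\tau B}}{S(\tau)} .\tag{2.4}$$

*(iii) Let $H\ge H_{v,B}:=S(\infty)/\max(B,\,n\min v)$ and $\rho:=\rho_v(B,z_{\delta/4}+\zeta(H))$. Then*

$$R_0(\mathtt{NWM};v,B,\delta)\le(1+\eta)(1+\eta+\rho/2)\,\rho .$$

The upper and lower bounds match as follows.

**Corollary 2.6** (Sharp constants)**.** *Consider any sequence of profiles, budgets and levels with $\delta\to0$.*

*(i) If $\rho_v(B,z_\delta)\to0$, then $\inf_AR(A;v,B,\delta)\sim\rho_v(B,z_\delta)$.*

*(ii) Let $B>0$, $\beta\le\delta/2$ and $\eta=1/\log(e/\beta)$. If $\rho_v(B,z_\delta+z_\beta)\to0$ and $\log\log(e+H_{v,B})=o(\log(1/\beta))$, then*

$$R(\mathtt{NWM};v,B,\delta)\ \sim\inf_{A\ \beta\text{-stable}}R(A;v,B,\delta)\ \sim\ \rho_v(B,z_\delta+z_\beta).$$

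In (ii), the competitors may be tuned to $v$, $B$ and $\delta$, whereas NWM depends only on $\beta$. For $\beta=\delta/2$, the price of stability is exactly a doubling of the fluctuation term in (2.1).

**Remark 2.7** (Dependence and outliers)**.** The proof of (2.4) gives two further statements.

First, let the prices be independent with arbitrary laws, which may depend on the volumes. Let $t<1$ exceed the right-hand side of (2.4), and suppose that

$$\sum_i(v_i\wedge\sigma)\big(2\,\mathbb P(P_i\le y)-1\big)\ge t\,S(\sigma)\qquad\text{for all }\sigma>0.\tag{2.5}$$

Then, with probability at least $1-\delta/2$, no $B$-attack pushes NWM above $y$. The symmetric statement holds from below.

Second, under ($\mathbf H_v$), let $k$ fixed trades of any volume have their prices replaced arbitrarily. If the bound (2.4) is below $1/2$, it still holds with failure probability $4^k\delta$.

## 3 Illustration on heavy-tailed volumes

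### 3.1 Volumes with a finite mean

Let the volumes be i.i.d. with $\mathbb E[V]<\infty$, independent of the prices. Fix $\tau$ larger than their median and such that $(1+\eta)\mathbb E[V\wedge\tau]>\mathbb E[V]$. Almost surely, for large $n$, (2.4) applies with $H=1+\eta$. We may assume $B\le S(\tau)$, since otherwise the bound below exceeds $1$. Then $Q(\tau)^2+\tau B\le2n\tau^2$. Hence, for all $B$,

$$R_0(\mathtt{NWM};v,B,\delta)\le(1+\eta)^3\frac{B}{\sum_iV_i}+\frac C{\sqrt n},$$

where $C$ depends only on $\beta$, $\delta$, $\eta$ and the law of $V$. Table 1 compares the three rules for Pareto volumes with $1/2<\gamma<1$.

| | Fluctuation term | Manipulation term |
|---|---|---|
| VWM | $Q(\infty)/S(\infty)$, of order $n^{\gamma-1}$ | $B/\sum_iV_i$ |
| RWM, with $q_V$ from the tape | of order $n^{-1/2}$ | breakdown for every $B>0$ |
| NWM | of order $n^{-1/2}$ | $(1+\eta)^3B/\sum_iV_i$ |

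Table 1: Terms of the rank error at a fixed confidence level.

### 3.2 The iterated logarithm is necessary

Take $v_i=i^{-2}$ for $i\le n$, which are rescaled Pareto quantiles with tail index $2$. Fix $2\beta\le\delta\le1/4$ and let $B\in[n^{-1},n^{-1/2}]$.

For $\tau=k^{-2}$ with $1\le k\le n$, we have $S(\tau)\asymp k^{-1}$ and $Q(\tau)\asymp k^{-3/2}$. Thus, for $1\le z\le\log n$,

$$\rho_v(B,z)\asymp\min_{1\le k\le n}\big(Bk+zk^{-1/2}\big)\asymp(Bz^2)^{1/3}.$$

By Theorem 2.3(i), a known budget allows an error $O(B^{1/3})$. For an unknown budget, the relevant quantity is

$$\rho^*(B):=\rho_v\big(B,\sqrt{2\log\log n}\big)\asymp(B\log\log n)^{1/3}.$$

*Upper bound.* Here $H_{v,B}\le2n$, and $\zeta(4n)\sim\sqrt{2\log\log n}$ for fixed $\eta$. Theorem 2.5(iii) and (A.7) below give, uniformly in $B$,

$$R(\mathtt{NWM};v,B,\delta)\le\big((1+\eta)^2+o(1)\big)\rho^*(B).$$

*Lower bound.* Over this range of budgets, $\rho_v(B,z)$ tends to zero uniformly and varies continuously by a factor of order $n^{1/6}$. So Theorem 2.4 applies with $\rho_j=\rho_v(B_j,z)$ and $m=\lfloor c_\varepsilon\log n\rfloor$, for a small $c_\varepsilon>0$. By (2.2), every $\beta$-stable rule has a budget $B$ in the range at which

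$$R(A;v,B,\delta)\ge\big((1-\varepsilon)^2-o(1)\big)\rho^*(B).$$

Since $\eta$ and $\varepsilon$ are arbitrary, the iterated logarithm and its constant are both sharp. Ignorance of the budget can therefore cost an unbounded factor, unlike ignorance of a contamination proportion.

## 4 Conclusion

Under heavy-tailed volumes, a unit-free price aggregator cannot have both exponential concentration and a positive cost of manipulation. At a prescribed confidence level, the optimal compromise is the frontier (2.1). The rule NWM attains its adaptive version without knowing the budget, the volume law or the price law.

The constants are sharp in the limit of high confidence and small error. The thresholds $\zeta_j$ are conservative on short tapes, and we have not tested the rule on market data. A minimum lot size or a fixed fee per trade would leave the upper bounds valid, but would limit the attacks used in Theorems 2.1 and 2.4.

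## References

[Allouche et al., 2024] Allouche, M., Echenim, M., Gobet, E., and Maurice, A.-C. (2024). Statistical error bounds for weighted mean and median, with application to robust aggregation of cryptocurrency data. Version of December 17, 2024.

[Boucheron et al., 2013] Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

[Brown and Low, 1996] Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, 24(6):2524–2535.

[Chaudhuri and Courtade, 2023] Chaudhuri, S. and Courtade, T. A. (2023). Mean estimation under heterogeneous privacy: some privacy can be free. *IEEE International Symposium on Information Theory*.

[Chaudhuri et al., 2025] Chaudhuri, S., Li, J., and Courtade, T. A. (2025). Robust estimation under heterogeneous corruption rates. arXiv:2508.15051.

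[Donoho, 1994] Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics*, 22(1):238–270.

[Duffie and Dworczak, 2021] Duffie, D. and Dworczak, P. (2021). Robust benchmark design. *Journal of Financial Economics*, 142(2):775–802.

[Farrell, 1964] Farrell, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics*, 35(1):36–72.

[Goldenshluger and Nemirovski, 1997] Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. *Mathematical Methods of Statistics*, 6(2):135–170.

[Hoeffding, 1963] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30.

[Huber, 1964] Huber, P. J. (1964). Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 35(1):73–101.

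[Jain et al., 2022] Jain, A., Orlitsky, A., and Ravindrakumar, V. (2022). Robust estimation algorithms don't need to know the corruption level. arXiv:2202.05453.

[Lepski, 1990] Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and its Applications*, 35(3):454–466.

[Müller et al., 2026] Müller, S., Moumeni, N., and Messaoudi, A. (2026). Cost of manipulation in AMM-based oracles. arXiv:2606.03548.

[Paine and Knottenbelt, 2016] Paine, A. and Knottenbelt, W. J. (2016). Analysis of the CME CF Bitcoin Reference Rate and Real Time Index. CME Group.

[Portnoy et al., 2020] Portnoy, A., Tirosh, Y., and Hendler, D. (2020). Towards federated learning with Byzantine-robust client weighting. arXiv:2004.04986.

## A Proofs of main theoretical results

### A.1 General identities and lemmas

We use two classical inequalities.

- *Hoeffding's inequality, maximal form* [Hoeffding, 1963]. For independent $s_i\in\{-1,1\}$, weights $w_i\ge0$ and $z>0$,
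$$\mathbb P\Big(\max_l\sum_{i\le l}w_i(s_i-\mathbb Es_i)>z\|w\|_2\Big)\le e^{-z^2/2}.$$
- *Bernstein's inequality* [Boucheron et al., 2013, Chapter 2]. If $C$ is a sum of independent variables in $[0,b]$ whose second moments sum to at most $\sigma^2$, then for $x>0$,
$$\mathbb P(C-\mathbb EC>x)\le\exp\Big(-\frac{x^2}{2(\sigma^2+bx/3)}\Big).$$

For $t,\tau>0$, let $u_i:=t\,(v_i\wedge\tau)/\tau\in[0,t]$. Since $u_i=t$ whenever $v_i\ge\tau$,

$$\|u\|_2=\frac{t\,Q(\tau)}\tau,\qquad\sum_iv_i(t-u_i)=\sum_i(v_i\wedge\tau)(t-u_i)=t\,S(\tau)-\|u\|_2\,Q(\tau).\tag{A.1}$$

As $\tau$ runs over $[\min v,\infty)$, the norm $\|u\|_2$ takes every value in $(0,t\sqrt n]$.

**Lemma A.1** (Optimal cap)**.** *Let $z>0$ and $\rho=\rho_v(B,z)$. The minimum in (2.1) is attained at some $\tau\ge\min v$ with $z\tau=\rho\,Q(\tau)$.*

*Proof.* Take $t=\rho$ in (A.1). Since $z\le\rho\sqrt n$, we can choose $\tau\ge\min v$ with $\|u\|_2=z$. If $\sigma$ is any minimizer, the Cauchy–Schwarz inequality gives

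$$B=\rho S(\sigma)-zQ(\sigma)\le\sum_i(v_i\wedge\sigma)(\rho-u_i)\le\sum_iv_i(\rho-u_i)=\rho S(\tau)-zQ(\tau).$$

So $\tau$ is also a minimizer. □

For $a\in[0,1)$, let $F_a$ be the law with density $(1+a\,\mathrm{sign}\,y)/2$ on $[-1,1]$. Its c.d.f. satisfies

$$2F_a(y)-1=(1+a)y-a,\qquad y\in[0,1].\tag{A.2}$$

For a vector $u$, let $\mathbb P_u:=\bigotimes_iF_{u_i}$. The next lemma shows that a manipulator can make prices drawn from $F_t$ look nearly uniform.

**Lemma A.2** (Camouflage)**.** *Let $z>0$ and $t\in(0,1)$ satisfy $t\le\rho_v(B,z)$. There are $u\in[0,t]^n$ with $\|u\|_2\le z+2\sqrt t\,z_\delta$, and a random set $E\subset\{1,\dots,n\}$ coupled with prices of law $\mathbb P_u$, such that:*

- *given $E$, the prices outside $E$ are i.i.d. with law $F_t$;*
- *$\sum_{i\in E}v_i\le B$ with probability at least $1-\delta$.*

*Proof.* Put $s:=2\sqrt t\,z_\delta$. If $t\sqrt n\le z+s$, take $u_i=t$ and $E=\emptyset$. Otherwise, choose $\tau$ in (A.1) with $\|u\|_2=z+s$.

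Independently for each $i$, put $i$ in $E$ with probability $\pi_i:=(t-u_i)/(1+t)$. Draw $P_i$ uniformly on $[-1,0]$ if $i\in E$, and from $F_t$ otherwise. The density of $P_i$ is constant on each half of $[-1,1]$. On $(0,1]$ it equals $(1-\pi_i)(1+t)/2=(1+u_i)/2$, so $P_i$ has law $F_{u_i}$.

Let $C:=\sum_{i\in E}v_i$. By (A.1) and the inequality $tS(\tau)\le B+zQ(\tau)$,

$$\mathbb EC\le tS(\tau)-(z+s)Q(\tau)\le B-sQ(\tau).$$

Only trades with $v_i<\tau$ can lie in $E$. Hence the terms of $C$ are at most $\tau=tQ(\tau)/(z+s)\le tQ(\tau)/s$, and their second moments sum to at most $tQ(\tau)^2$. Bernstein's inequality yields $\mathbb P(C>B)\le e^{-3s^2/(8t)}=\delta^3\le\delta$. □

**Lemma A.3** (Testing)**.** *Let $u$ have coordinates in $[0,t]$, with $t<1$, and let $p,q\in(0,1/2]$. If an event $G$ satisfies $\mathbb P_0(G)\le p$ and $\mathbb P_u(G^c)\le q$, then*

$$z_p+z_q\le\frac{\|u\|_2}{1-t^2}+2z_{1/2}.$$

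*Proof.* Let $a,b$ have coordinates in $[0,t]$, and set $L:=\|a-b\|_2/(1-t^2)$. We first show that for any event $G'$,

$$\mathbb P_a(G')=\tfrac12\ \text{ and }\ \mathbb P_b(G')\le p\quad\Longrightarrow\quad z_p\le L+z_{1/2}.\tag{A.3}$$

This is clear if $L=0$ or $z_p\le L$, so assume $z_p>L>0$.

Put $s_i:=\mathrm{sign}\,P_i$ and $d_i:=\operatorname{artanh}a_i-\operatorname{artanh}b_i$, so that $\|d\|_2\le L$. With $\psi(r):=\log\mathbb E_b[e^{r\langle d,s\rangle}]$, we have $d\mathbb P_a/d\mathbb P_b=e^{\langle d,s\rangle-\psi(1)}$. The signs remain independent under exponential tilting, so $\psi''\le L^2$.

The function $\psi(r)-r\psi(1)-r(r-1)L^2/2$ is therefore concave. It vanishes at $0$ and $1$, so it is nonpositive for $r\ge1$. Hölder's inequality with $r=z_p/L$ gives

$$\tfrac12\le p^{1-1/r}\,e^{(r-1)L^2/2}=e^{-(z_p-L)^2/2},$$

which proves (A.3).

By continuity, $\mathbb P_{\kappa u}(G)=1/2$ for some $\kappa\in[0,1]$. Apply (A.3) with $a=\kappa u$, first to $(b,G',p)=(0,G,p)$ and then to $(u,G^c,q)$. Adding the two inequalities proves the lemma. □

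We shall use $z_{1/2}<1.18$ and $z_{2\delta}\ge z_\delta-z_{1/2}$. We also note that $t^2+2\sqrt t\le\varepsilon$ whenever $t\le\varepsilon^2/9$.

### A.2 Proof of Theorem 2.1

**Proof of the first claim.** The tapes of $k$ trades that are not defenseless form the union, over rational $\theta$, $r>0$ and $B>0$, of the sets

$$\{T:\ |A(T\oplus D)-\theta|>r\ \text{ for all $B$-attacks }D\}.$$

These sets are co-analytic, hence Lebesgue measurable. Suppose that one of them has positive measure. It then contains a compact set $G\subset(\mathbb R\times(0,\infty))^k$ of positive measure. Decreasing $B$, we may assume that all volumes occurring in $G$ exceed $B$.

Let $\lambda:=2n\,\mathbb E[V]/B$. For each set $I$ of $k$ indices, listed increasingly, define

$$\Omega_I:=\Big\{(\theta+\xi_i,\ V_i/\lambda)_{i\in I}\in G,\quad\sum_{i\notin I}V_i/\lambda\le B\Big\}.$$

These events are disjoint, because on $\Omega_I$ we have $I=\{i:V_i>\lambda B\}$. On $\Omega_I$, the rescaled tape consists of a tape of $G$ and a $B$-attack. Since $A$ is unit-free, $|A(T_n)-\theta|>r$ there.

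By Markov's inequality, the second condition in $\Omega_I$ has probability at least $1/2$. Independence and ($\mathbf H_\gamma$) give, for large $n$,

$$\mathbb P_\theta(\Omega_I)\ge\frac12\int_G\prod_{i=1}^k\lambda\,h(p_i-\theta,\lambda v_i)\,\mathrm dp\,\mathrm dv\ge c'\lambda^{-k/\gamma}$$

for some $c'>0$. Summing over the $\binom nk$ sets $I$ contradicts (2.3). □

**Proof of exactness.** Consider a tape whose $k$-th largest volume is $v_{(k)}$. After any attack the cap is at least $v_{(k)}$, so the honest weight is at least $kv_{(k)}$. An attack of smaller volume leaves the output within the range of the honest prices. Hence the tape is not defenseless.

Now let $t:=1-2\max\{\mathbb P(\xi>r),\mathbb P(\xi<-r)\}>0$ and $\tau:=V_{(k)}$. Given the volumes, Hoeffding's inequality bounds the probability of an error larger than $r$ by $2\exp(-t^2S(\tau)^2/(2Q(\tau)^2))$. Moreover $S(\tau)^2/Q(\tau)^2\ge S(\tau)/\tau\ge n/V_{(k)}$.

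Let $\mathcal E$ be an independent standard exponential variable. Since $\mathbb P(V_{(k)}>x)\le n^kx^{-k/\gamma}$,

$$\mathbb E\big[e^{-t^2n/(2V_{(k)})}\big]=\mathbb P\Big(V_{(k)}>\frac{t^2n}{2\mathcal E}\Big)\le n^k\,\mathbb E\Big[\Big(\frac{2\mathcal E}{t^2n}\Big)^{k/\gamma}\Big]=O\big(n^{-k(1/\gamma-1)}\big).\qquad□$$

### A.3 Proof of Theorem 2.3

**Proof of (i).** Let $v'$ be a profile in the definition of $R$, with functions $S',Q'$. Then $Q'(\tau)\le Q(\tau)$ and $S'(\tau)\ge S(\tau)-B\ge(1-\rho)S(\tau)$.

We may assume $\rho/(1-\rho)<1$. Take $t\in(\rho/(1-\rho),1)$ and $y$ with $2F(y)-1=t$. Give each trade the sign $+1$ if its price exceeds $y$, and $-1$ otherwise. The honest signs have mean $-t$. With probability at least $1-\delta/2$, the capped sum of all signs is, for every $B$-attack, at most

$$-tS'(\tau)+z_{\delta/2}Q'(\tau)+B<0 .$$

On this event $M_\tau\le y$. The lower deviation is symmetric. □

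**Proof of (ii).** Let $t:=\rho_v(B,z)\wedge\varepsilon^2/9$, and suppose that $R(A;v,B,\delta)<r<t$. Note that $z>0$ forces $\delta<1/4$.

Evaluate $A$ on tapes with profile $v$. One of $\mathbb P_0(A>0)$ and $\mathbb P_0(A<0)$ is at most $1/2$. Reflecting prices and output does not change $R$, so we may assume that it is the first.

Apply Lemma A.2, and condition on a set $E$ of volume at most $B$. The tape then consists of an honest tape of law $F_t$, on a profile allowed in the definition of $R$, together with a $B$-attack. Hence $\mathbb P_u(e_{F_t}(A)>r)\le2\delta$.

Since $e_{F_t}\ge t$ on $(-\infty,0]$, we get $\mathbb P_u(A\le0)\le2\delta$. Lemma A.3 with $p=1/2$ and $q=2\delta$ gives

$$z+2\sqrt t\,z_\delta\ge(1-t^2)(z_\delta-2z_{1/2}).$$

Thus $z\ge(1-\varepsilon)z_\delta-2.36$, contrary to the definition of $z$. □

### A.4 Proof of Theorem 2.4

Suppose that $R(A;v,B_j,\delta)<r_j:=(1-\varepsilon)\rho_j$ for every $j$. Put $t_j:=(1-\varepsilon/2)\rho_j$. By (A.2),

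$$G_j:=\{a:e_{F_{t_j}}(a)\le r_j\}=\Big[\frac{t_j-r_j}{1+t_j},\frac{t_j+r_j}{1+t_j}\Big]\subset\Big[\frac{\varepsilon\rho_j}3,\,2\rho_j\Big).$$

These intervals are disjoint, and $e_{F_0}\ge\varepsilon\rho_1/3$ on each of them.

Let $b:=\frac\varepsilon2\min_jB_j$. Extend the profile $v$ by $N$ trades of volume $b/N$, and evaluate $A$ on tapes with this extended profile.

**The tape seen as honest.** Fix $\beta'\in(\beta,1/2)$. For large $N$, the ratio of the extreme volumes is at most $(n+N)^2$. Stability, applied to $F_0$, gives $\sum_j\mathbb P_0(A\in G_j)\le\beta'$ for large $N$. Fix such an $N$, and an index $j$ with

$$\mathbb P_0(A\in G_j)\le\beta'/m .$$

**The tape seen as attacked.** By (2.2), $t_j\le\rho_v((1-\varepsilon/2)B_j,z)$. Apply Lemma A.2 to $v$, with $t=t_j$ and budget $(1-\varepsilon/2)B_j$. Extend $u$ by $N$ zeros, so that the extra trades have independent prices of law $F_0$.

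When $E$ has volume at most $(1-\varepsilon/2)B_j$, its trades and the $N$ extra trades together form a $B_j$-attack. The remaining trades are honest with law $F_{t_j}$. Therefore

$$\mathbb P_u(A\notin G_j)\le2\delta .$$

Lemma A.3 now yields

$$z+2\sqrt{t_j}\,z_\delta\ge(1-t_j^2)\big(z_{\beta'/m}+z_\delta-3z_{1/2}\big),$$

so $z\ge(1-\varepsilon)(z_\delta+z_{\beta'/m})-3.54$. For $\beta'$ close to $\beta$, this contradicts the definition of $z$. □

### A.5 Proof of Theorem 2.5

Since $\sum_{l\ge4}1/(l\log^2l)\le1/\log3<1$, we have

$$\sum_{j\ge0}e^{-\zeta_j^2/2}\le\frac{\eta\beta}6.\tag{A.4}$$

**Proof of (i).** Without attack, the caps are deterministic. Let $\theta$ be a median of $F$. Hoeffding's inequality gives $\mathbb P(\theta\notin I_j)\le2e^{-\zeta_j^2/2}$. By (A.4), all the $I_j$ contain $\theta$ with probability at least $1-\beta$.

On this event each projection moves its argument towards $\theta$ without crossing it, so $e_F(\mathtt{NWM})\le e_F(\mathrm{med})$. The latter tends to $0$ in probability, and its law does not depend on the volumes. □

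**Proof of (ii).** We may assume that the right-hand side of (2.4) is below $1$. Take $t<1$ exceeding it, and $y$ with $2F(y)-1=t$, so that (2.5) holds. We show that, with probability at least $1-\delta/2$, every $B$-attack leaves $\mathtt{NWM}\le y$. The lower deviation is symmetric.

Write $q:=1/(1+\eta)$ and $z:=z_{\delta/4}$. Give each trade the sign $+1$ if its price exceeds $y$, and $-1$ otherwise. Let $s_i$ be the honest signs, and set

$$Y(\sigma):=\sum_{i=1}^n(v_i\wedge\sigma)(s_i-\mathbb Es_i).$$

Let $\tilde X(\sigma)$ be the sum of all the signs of the attacked tape, weighted by the volumes capped at $\sigma$. By (2.5),

$$\tilde X(\sigma)\le Y(\sigma)-tS(\sigma)+B.\tag{A.5}$$

Also $\tilde S=S+a$, where the function $a$ is nondecreasing with values in $[0,B]$. The caps $\tau_j$ depend on the attack, and hence on the prices. We therefore need two bounds on $Y$ that hold uniformly over attacks.

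*Step 1: caps below $\tau$.* Order the honest trades by increasing volume. For $\sigma\le\tau$, the ratios $(v_i\wedge\sigma)/(v_i\wedge\tau)$ lie in $[0,1]$ and are nonincreasing in $i$. Abel summation gives

$$Y(\sigma)\le\max_{0\le l\le n}\sum_{i\le l}(v_i\wedge\tau)(s_i-\mathbb Es_i).$$

So the event $\Omega_1:=\{Y(\sigma)\le zQ(\tau)\text{ for all }\sigma\le\tau\}$ has probability at least $1-\delta/4$.

*Step 2: caps that an attack can produce.* For every attack,

$$S(\tau_j)=q^j\big(S(\infty)+a(\infty)\big)-a(\tau_j)\in W_j:=\big[q^jS(\infty)-B,\ q^jS(\infty)+B\big]\cap[0,S(\infty)].$$

Place in $W_j$ a grid of step $\eta B$ starting at its left endpoint, or a single point if $B=0$. The grid has at most $3/\eta$ points. For each grid point $x$, take the smallest $\sigma\ge0$ with $S(\sigma)=x$. Let $\Sigma_j$ be the resulting deterministic set of caps.

By Hoeffding's inequality and (A.4), the event

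$$\Omega_2:=\{Y(\sigma)\le\zeta_jQ(\sigma)\ \text{ for all }j\ge0\text{ and }\sigma\in\Sigma_j\}$$

has probability at least $1-\beta/2\ge1-\delta/4$.

For any attack and any $j$, some $\sigma\in\Sigma_j$ satisfies $\sigma\le\tau_j$ and $S(\tau_j)-S(\sigma)\le\eta B$. The weights are nondecreasing in the cap, so $Y(\tau_j)-Y(\sigma)\le2\eta B$. Hence, on $\Omega_2$,

$$Y(\tau_j)\le\zeta_j\tilde Q(\tau_j)+2\eta B.\tag{A.6}$$

From now on, work on $\Omega_1\cap\Omega_2$ and fix any $B$-attack. Let $\ell$ be the first index with $\tau_\ell\le\tau$. We have $\ell\le J$, since $\tau\ge\min v\ge\min\tilde v$.

*Step 3: the interval $I_\ell$ lies below $y$.* By the choice of $\ell$, we have $\tilde S(\tau_\ell)\ge q\tilde S(\tau)$. As $a(\tau_\ell)\le a(\tau)\le B$, this gives

$$S(\tau_\ell)\ge qS(\tau)-\eta B .$$

The choice of $t$ implies $B<S(\tau)$. If $\ell\ge1$, it follows that

$$(1+\eta)^{\ell-1}=\frac{\tilde S(\infty)}{\tilde S(\tau_{\ell-1})}\le\frac{S(\infty)+B}{S(\tau)}\le H+1 .$$

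In all cases, then, $\zeta_\ell\le\zeta(H)$. Moreover $\tilde Q(\tau_\ell)^2\le Q(\tau)^2+\tau B$. Using (A.5), $\Omega_1$ and the choice of $t$, we obtain

$$\tilde X(\tau_\ell)\le zQ(\tau)+(1+\eta)B-tqS(\tau)<-\zeta(H)\sqrt{Q(\tau)^2+\tau B}\le-\zeta_\ell\tilde Q(\tau_\ell).$$

So the prices at most $y$ carry a weight larger than $K_\ell$. Hence $I_\ell\subset(-\infty,y]$.

*Step 4: the later projections stay below $y$.* Let $j<\ell$. Then $\tau_j>\tau$, so $tS(\tau_j)\ge tS(\tau)\ge(1+2\eta)B$. By (A.5) and (A.6), $\tilde X(\tau_j)\le\zeta_j\tilde Q(\tau_j)$.

So the prices above $y$ carry a weight at most $K_j$. It follows that $I_j$ contains $y\wedge M_{\tau_j}$, and hence $\Pi_j$ maps $(-\infty,y]$ into itself.

The value after $\Pi_\ell$ is at most $y$ by Step 3. It remains so after $\Pi_{\ell-1},\dots,\Pi_0$ by Step 4. □

**Proof of Remark 2.7.** The above argument used only independence and (2.5), which gives the first statement.

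For the second, take $t\le1/2$. The complement of $\Omega_1\cap\Omega_2$ is an increasing event in the signs, so the worst case is that the $k$ altered signs all equal $+1$. Under ($\mathbf H_v$), this configuration has probability $((1-t)/2)^k\ge4^{-k}$. Conditioning on it multiplies the failure probability by at most $4^k$. □

**Proof of (iii).** We may assume $\rho\le1$. Take the cap $\tau$ of Lemma A.1 for $z=z_{\delta/4}+\zeta(H)$. Then $S(\tau)\ge n\min v$ and $S(\tau)\ge B/\rho\ge B$, so (ii) applies. Since $\zeta(H)\tau\le\rho Q(\tau)$,

$$\zeta(H)\sqrt{Q(\tau)^2+\tau B}\le\zeta(H)Q(\tau)+\frac{\zeta(H)\tau B}{2Q(\tau)}\le\zeta(H)Q(\tau)+\frac{\rho B}2 .$$

Inserting this into (2.4) gives the claim. □

### A.6 Proof of Corollary 2.6

Part (i) follows from Theorem 2.3 and (2.2), because $z_{\delta/2}\sim z_\delta\to\infty$ and $\varepsilon$ is arbitrary. The lower bound in (ii) follows in the same way from Theorem 2.4 with $m=1$.

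For the upper bound in (ii), let $v'$ be a profile of length $n'$ in the definition of $R$. Whenever $\rho_v(B,z)<1/2$, its total volume exceeds $B$, and

$$\rho_{v'}(B,z)\le\frac{\rho_v(B,z)}{1-\rho_v(B,z)},\qquad H_{v',B}\le2H_{v,B}.\tag{A.7}$$

The first inequality holds because, at the optimal cap for $v$, removing trades does not increase $Q$ and decreases $S$ by at most $B\le\rho_v(B,z)S$. The second follows from $n'\min v'\ge n\min v-B$.

Apply Theorem 2.5(iii) to each $v'$, with $H=2H_{v,B}$. Under the assumptions of the corollary, $\eta\to0$, $z_{\delta/4}\sim z_\delta$, and

$$\zeta(H)^2=z_\beta^2+O\big(\log(1/\eta)+\log\log(e+H)\big)\sim z_\beta^2 .$$

By (2.2) and (A.7), $R(\mathtt{NWM};v,B,\delta)\le(1+o(1))\,\rho_v(B,z_\delta+z_\beta)$. Since NWM is $\beta$-stable by Theorem 2.5(i), both equivalences follow. □
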